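# On the Almost Global Stabilization of Formally Stable Sets of Conservative Systems by Arbitrarily Small Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a system that preserves a finite volume, almost every solution is recurrent, and KAM tori may split the state space into regions that do not communicate. We show that a static feedback, arbitrarily small in the $C^\infty$ topology, can nevertheless make almost all solutions converge to one prescribed invariant set. The set must be compact and formally stable, as are KAM tori and nonresonant elliptic periodic orbits of symplectic maps. The inputs must satisfy a Lie rank condition. The result holds for invertible discrete-time systems on closed connected manifolds, and for control-affine continuous-time systems on connected manifolds that are closed or carry a proper first integral. The proof constructs a Lyapunov density.

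For unrestricted perturbations on a closed connected oriented manifold of dimension at least two, we obtain two exact criteria. A periodic orbit of a smooth symplectic diffeomorphism can be made almost globally stable by $C^\infty$-small perturbations if and only if all its multipliers have modulus one. A volume-preserving diffeomorphism is a $C^1$ limit of diffeomorphisms with an almost globally stable periodic orbit if and only if it has no dominated splitting. In both criteria the orbit can be made a sink whose almost global stability is $C^1$-robust.

## I. Introduction

A controller designed to produce a given motion should reach it from as many initial states as possible, and with little effort. Since topology often forbids convergence from every state, one asks for *almost global stability*, that is, convergence of almost all solutions to the target. The notion goes back to Milnor [1]. Rantzer [2] showed that it can be certified by a Lyapunov density, and for control-affine systems the joint search for a density and a feedback is convex [3]. A discrete-time theory was developed in [4]. Karabacak, Wisniewski and Leth [5] proved the density theorem for invariant sets, in discrete and continuous time, with no assumption of local attraction. Recent criteria and numerical constructions can be found in [6], [7].

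The last example of [5] is a planar Hamiltonian system in which an arbitrarily small perturbation makes a heteroclinic cycle attract almost every point inside it. Like damping control [8] and the swing-up of a pendulum [9], it relies on a global first integral that singles out the target. Nonintegrable systems usually have no such function. They can be steered by small open-loop controls [10], [11]. The control of chaos [12] uses feedback, but it waits for the free solution to approach the target, which invariant tori may prevent. Weak dissipation typically creates many coexisting attractors [13], and small perturbations can create infinitely many sinks [14], [15]. Palis [16] conjectured that every system can still be approximated by one with finitely many attractors whose basins have full measure. This raises the question whether a small smooth perturbation of a nonintegrable conservative system can leave a single attractor, chosen in advance.

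In this paper, we show that it can, under a local condition on the target and with no knowledge of the tori, islands or chaotic regions elsewhere. We are not aware of an earlier result of this kind, even for an elliptic fixed point of a nonintegrable area-preserving map.

Let $M$ be a connected oriented manifold without boundary, of dimension $n\ge2$, with a smooth volume form $m$ of total mass one. Consider a smooth system
$$x^+=F(x,u),\qquad x\in M,\quad u\in\mathbb R^k, \tag{1}$$
where $x^+$ is the next state in discrete time and the velocity in continuous time. The free system $f=F(\cdot,0)$ is assumed to preserve $m$. We work in one of two settings.

- **(D)** Time is discrete, $M$ is compact and $f$ is a diffeomorphism.
- **(C)** Time is continuous, $F=f+\sum_i u_ig_i$, and $f$ has a smooth proper first integral $H:M\to[0,\infty)$. For compact $M$ one may take $H=0$.

A nonempty compact invariant set is *formally stable* if it is the zero set of a smooth nonnegative function that is conserved to infinite order. The *rank condition* is a Lie bracket condition on the inputs. Both are defined in Section II.

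**Main result:** Assume (D) or (C), and the rank condition. Then every formally stable set of $f$ is made almost globally stable by smooth static feedbacks that are arbitrarily small in the $C^\infty$ topology.

The construction starts from a flux that creates volume everywhere and loses it at one point of the target. Formal stability provides an almost invariant density that blows up at the target, and division by this density removes the pole of the flux. Adding a large constant to the density then makes the feedback small at no cost, because constants are invariant. The argument does not yield local attraction, so the density theorem is needed in the form given in [5].

Section II collects the definitions and tools. Section III proves the main result in discrete time, together with the two exact criteria stated in the abstract. Section IV treats continuous time, and Section V gives examples.

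## II. Preliminary Definitions and Tools

Smooth means $C^\infty$. Jacobians and divergences refer to $m$, and $A^c=M\setminus A$. We fix a Riemannian metric and let $\|\cdot\|_{C^j}$ be the supremum over $M$ of the covariant derivatives up to order $j$. These norms define the $C^\infty$ topology. A *standard chart* at a point is a chart centred there in which $m=dx_1\wedge\dots\wedge dx_n$. "Compactly supported" means vanishing outside a compact subset of $M$, unless another manifold is named. The constants $c,C>0$ may change from line to line.

### A. Lyapunov densities

Let $G$ be a smooth orientation-preserving diffeomorphism or a smooth complete vector field. Let $A$ be compact and invariant in both time directions. It is *almost globally stable* if $x(t)\to A$ for almost every $x(0)$. In discrete time, the Frobenius–Perron operator is $\mathbb P\rho=(\rho/\operatorname{Jac}G)\circ G^{-1}$, and we put
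$$\mathbb L_G\rho=\mathbb P\rho-\rho,\qquad s_\rho=(\rho\circ G)\operatorname{Jac}G-\rho .$$
In continuous time we put $\mathbb L_G\rho=-\operatorname{div}(\rho G)$ and $s_\rho=\operatorname{div}(\rho G)$.

A *strict Lyapunov density* for $A$ is a smooth function $\rho>0$ on $A^c$ that is integrable outside each neighbourhood of $A$ and satisfies $\mathbb L_G\rho<0$ everywhere on $A^c$. The last condition is equivalent to $s_\rho>0$. We use the following quantitative form of the theorems of [2], [5].

**Lemma II.1.** Let $\rho$ be a strict Lyapunov density for $A$. For a Borel set $W\subset A^c$, let $\tau_W(x)$ be the total time that the solution from $x$ spends in $W$ during $t>0$. Then
$$\int_{A^c}s_\rho\,\tau_W\,dm\le\int_W\rho\,dm . \tag{2}$$
In particular, $A$ is almost globally stable.

*Proof.* We may assume that the right side is finite. Let $W_t$ be the set of initial states whose solution is in $W$ at time $t$. A change of variables gives, in discrete and continuous time respectively,
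$$\int_{W_{t-1}}\!\rho=\int_{W_t}\!\rho+\int_{W_t}\!s_\rho,\qquad \int_W\rho=\int_{W_T}\!\rho+\int_0^T\!\!\int_{W_t}\!s_\rho\,dm\,dt .$$
Sum over $t\ge1$, or let $T\to\infty$. Tonelli's theorem then gives (2).

Applying (2) to the complements of a countable base of neighbourhoods of $A$, we see that almost every solution spends finite time outside each neighbourhood. In discrete time this is convergence. In continuous time convergence follows because the speed is bounded near $A$. ∎

### B. Formally stable sets

For the free system, $\mathbb L_fw=w\circ f^{-1}-w$ in case (D), and $\mathbb L_fw=-dw(f)$ in case (C). The next definition extends the formal stability of equilibria [17] to sets.

**Definition II.2 (Formal stability).** A nonempty compact set $A$, invariant under $f$ in both time directions, is *formally stable* if there is a smooth $V:M\to[0,1]$, equal to $1$ outside a compact set, such that $V^{-1}(0)=A$ and
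$$|\mathbb L_fV|\le C_NV^N\quad\text{for every }N. \tag{3}$$

It suffices to find $V$ near $A$, since (3) is automatic where $V$ is bounded below. The following sets are formally stable.

1. A nonempty compact invariant set that is the zero set of a smooth first integral defined near it.
2. A nonresonant elliptic periodic orbit of a symplectic diffeomorphism. Its multipliers are $e^{\pm2\pi i\alpha_j}$, with $1,\alpha_1,\dots,\alpha_{n/2}$ rationally independent.
3. A nonresonant elliptic equilibrium of a Hamiltonian field. Its eigenvalues are $\pm i\alpha_j$, with $\alpha_1,\dots,\alpha_{n/2}$ rationally independent.
4. A KAM torus of a symplectic map or Hamiltonian flow. By this we mean a smooth Lagrangian invariant torus on which the motion is smoothly conjugate to a Diophantine translation.

In case 1, take the square of the integral. The other cases follow from the Birkhoff normal form and Borel's lemma [18]–[20]. These give smooth coordinates in which the system, or its return map, agrees to infinite order along $A$ with a system that preserves the actions $I_j$. In cases 2 and 3, $I_j=(x_j^2+y_j^2)/2$ and we take $V=\sum I_j$, transported by $f$ to the other points of the orbit. This $V$ has nondegenerate minima. In case 4, the $I_j$ are the transverse coordinates and we take $V=\sum I_j^2$.

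In the rest of this subsection and the next two, $A$ and $V$ are fixed. In case (D), inequality (3), compactness and $f(A)=A$ give
$$cV\le V\circ f^{\pm1}\le CV. \tag{4}$$

**Lemma II.3.** Let $\sigma>0$ be continuous on $M$. There is a smooth $\Psi>0$ on $A^c$, constant outside a compact subset of $M$, such that for all integers $j,N\ge0$,
$$|\mathbb L_f\Psi|\le\sigma/4,\qquad \Psi\ge c_NV^{-N},\qquad |\nabla^j\Psi|\le C_jV^{-2j}\Psi . \tag{5}$$

*Proof.* By (3) with $N=j+1$, the function $\mathbb L_f(V^{-j})$ is bounded. In case (D) this uses (4) and the mean value theorem. It is also compactly supported, so $|\mathbb L_f(V^{-j})|\le B_j\sigma$ for some $B_j$.

Choose $a_j>0$ with $\sum_j a_jB_j\le1/4$ and $(j+1)a_{j+1}\le a_j$. Then $E(z)=\sum_{j\ge0}a_jz^j$ is entire. Comparison of coefficients gives $0\le E^{(i)}\le E$ on $[0,\infty)$ for every $i$. Put $\Psi=E(1/V)$. The first two bounds are immediate. The third follows from the chain rule, since $|\nabla^i(1/V)|\le C_iV^{-2i}$ for $i\ge1$. ∎

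### C. Fluxes generated by the inputs

In case (D), write
$$F(x,u)=f(h(x,u)),\qquad g_i(x)=\partial_{u_i}h(x,0).$$
Since $h(x,0)=x$, the $g_i$ are vector fields.

**Definition II.4 (Rank condition).** System (1) satisfies the *rank condition* if the following Lie algebra spans every tangent space.

- In case (D), the algebra generated by all push-forwards $f^j_*g_i$, $j\in\mathbb Z$ (compare [21]).
- In case (C), the algebra generated by $f,g_1,\dots,g_k$.

We use the following consequence of de Rham's theorem. On a connected oriented manifold, a smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field. Fields like those in the next lemma also appear in gravitational allocation [22].

**Lemma II.5.** Let $S\subset M$ be finite and nonempty. Let $\phi$ be smooth, compactly supported and equal to a constant $b$ near $S$, with $\int\phi\,dm=1$. There are $\gamma>0$ and a compactly supported field $Y$, smooth on $M\setminus S$, such that $\operatorname{div}Y=\phi$ on $M\setminus S$ and
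$$Y=\Big(\frac bn-\frac{\gamma}{|x|^n}\Big)x \tag{6}$$
in a standard chart near each point of $S$.

*Proof.* Let $\omega$ be the area of the unit sphere in $\mathbb R^n$, and put $\gamma=1/(\omega\,\#S)$. The field (6) has divergence $b$. Cut off these local fields to obtain a field $Y_0$ on $M\setminus S$. Then $\phi-\operatorname{div}Y_0$ has compact support in the connected manifold $M\setminus S$. By the divergence theorem, its integral is $1-\gamma\omega\,\#S=0$. It is therefore the divergence of a field with compact support in $M\setminus S$, which we add to $Y_0$. ∎

Call a smooth function or tensor field $w$ on $A^c$ *moderate* if for every $j\ge0$ there are $C,P$ with $|\nabla^jw|\le CV^{-P}$. In case (D), composition with $f^{\pm1}$ preserves moderate functions, by (4).

The next lemma is related to the nonholonomic Moser theorem [23]. Its proof uses algebraic solvability in the spirit of [24, Section 2.3.8], which keeps the singularities of finite order.

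**Lemma II.6.** Assume the rank condition. There are a smooth probability density $\sigma>0$ on $M$ and moderate functions $\beta,v_1,\dots,v_k$ such that
$$-\mathbb L_f\beta+\operatorname{div}\sum_iv_ig_i=\sigma\quad\text{on }A^c. \tag{7}$$
If $M$ is compact, then $\sigma=1$. Otherwise, $\sum_iv_i\,dH(g_i)$ is bounded outside a compact set.

*Proof.* Let $\mathcal W$ be the space of compactly supported moderate functions. Let $\mathcal R\subset\mathcal W$ be the space of left sides of (7) with $\beta,v_i\in\mathcal W$. Let $\mathcal X$ be the space of smooth fields $X$ on $M$ such that $\operatorname{div}(wX)\in\mathcal R$ for all $w\in\mathcal W$.

The space $\mathcal X$ contains each $g_i$, and in case (C) it contains $f$. The commutator identity for Lie derivatives, applied to the form $wm$, reads
$$\operatorname{div}(w[X,X'])=\operatorname{div}\big(\operatorname{div}(wX')X\big)-\operatorname{div}\big(\operatorname{div}(wX)X'\big).$$
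Hence $\mathcal X$ is a Lie algebra.

In case (D), the space $\mathcal R$ is invariant under composition with $f^{\pm1}$, because $w\circ f^{-1}=w+\mathbb L_fw$ and $w\circ f=w-\mathbb L_f(w\circ f)$. Since $f$ preserves $m$,
$$\operatorname{div}(w\,f_*X)=\operatorname{div}\big((w\circ f)X\big)\circ f^{-1},$$
and likewise for $f^{-1}$. Thus $\mathcal X$ is invariant under $f^{\pm1}_*$.

In both cases, therefore, $\mathcal X$ spans every tangent space. By a partition of unity, a compactly supported moderate field is a finite sum $\sum w_jX_j$ with $w_j\in\mathcal W$ and $X_j\in\mathcal X$. So its divergence belongs to $\mathcal R$.

Choose $a\in A$, and apply Lemma II.5 to $S=\{a\}$ and a function $\phi_0\ge0$ satisfying its hypotheses. The resulting field is moderate, because $V\le C|x|$ near $a$. Hence $\phi_0\in\mathcal R$. For compact $M$, take $\phi_0=1$, and the proof is complete.

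For noncompact $M$, choose smooth compactly supported probability densities $\phi_j$, $j\ge1$, whose positivity sets cover $M$. The argument above also applies with $\mathcal W=C_c^\infty(M)$. It represents $\phi_j-\phi_0$, which has zero integral, by smooth compactly supported functions $\beta_j,v_{j,i}$. Put
$$\sigma=\phi_0+\sum_{j\ge1}c_j(\phi_j-\phi_0),$$
and combine the solutions with the same coefficients. Here the $c_j>0$ satisfy $\sum c_j<1$, and are so small that the $C^j$ norms of $c_j\phi_j$, $c_j\beta_j$, $c_jv_{j,i}$ and $c_jv_{j,i}\,dH(g_i)$ are at most $2^{-j}$. All assertions follow. ∎

### D. The feedback

Take $\sigma$, $\beta$ and $v=(v_1,\dots,v_k)$ from Lemma II.6, and then $\Psi$ from Lemma II.3. For large $\lambda$, define
$$R_\lambda=\lambda+\Psi+\beta,\qquad u_\lambda=\frac{v}{R_\lambda}\ \text{ on }A^c,\qquad u_\lambda=0\ \text{ on }A. \tag{8}$$
Writing a feedback as a flux divided by a density is the device of [3]. The term $\lambda$ blends it with the zero feedback, in the sense of [25].

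**Lemma II.7.** For large $\lambda$, the function $R_\lambda$ is positive, and it is $O(\lambda)$ outside each neighbourhood of $A$. The form $d\log R_\lambda$ is moderate, uniformly in $\lambda$. The feedback $u_\lambda$ is smooth on $M$, and for all $j,N\ge0$ and $0<\eta<1$,
$$|\nabla^ju_\lambda|\le C_{j,N,\eta}\,\lambda^{-1+\eta}\,V^N . \tag{9}$$

*Proof.* By (5), $|\beta|\le\Psi/2+C$. So for large $\lambda$,
$$1\le\tfrac12(\lambda+\Psi)\le R_\lambda\le\tfrac32(\lambda+\Psi).$$
Again by (5), for each $j$ there are $C,P$, independent of $\lambda$, with $|\nabla^jR_\lambda|\le CV^{-P}R_\lambda$. This proves the claim about $d\log R_\lambda$. It also gives $|\nabla^ju_\lambda|\le CV^{-P'}/R_\lambda$ on $A^c$, for some $P'$ depending on $j$.

Now $R_\lambda\ge\frac12\lambda^{1-\eta}\Psi^\eta$, and $\Psi^\eta$ dominates every power of $1/V$. This proves (9) on $A^c$. Since $V\le C\operatorname{dist}(\cdot,A)$, all derivatives of $u_\lambda$ vanish to infinite order at $A$. Hence the extension by zero is smooth. ∎

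### E. Matrices with neutral spectrum

**Lemma II.8.** Let $\mathcal G$ be the special linear group or the symplectic group of $\mathbb R^n$. Let $L\in\mathcal G$ have all eigenvalues of modulus one. Then $L$ is a limit of elements of $\mathcal G$ each of which preserves a positive definite quadratic form. In the symplectic case these can be taken nonresonant elliptic. Likewise, a Hamiltonian matrix with spectrum in $i\mathbb R$ is a limit of nonresonant elliptic Hamiltonian matrices.

*Proof.* Write the Jordan decomposition as $L=S\exp E$. Here $S\in\mathcal G$ is semisimple, and $E$ is a nilpotent element of the Lie algebra of the centralizer of $S$. This centralizer is reductive. If $E\ne0$, the Jacobson–Morozov theorem [26, Chapter VIII, §11] places $E$ in a real $\mathfrak{sl}_2$-triple in that algebra, with opposite nilpotent element $E'$. If $E=0$, put $E'=0$.

For $t>0$, the element $E-tE'$ is conjugate in $\mathfrak{sl}_2(\mathbb R)$ to a multiple of the generator of rotations. It is therefore diagonalizable over $\mathbb C$ with imaginary eigenvalues, and it commutes with $S$. So $S\exp(E-tE')$ generates a relatively compact group, and it tends to $L$ as $t\to0$.

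In the symplectic case, this matrix is conjugate to a unitary one, hence to a product of plane rotations. A small change of the angles makes it nonresonant. For a Hamiltonian matrix with Jordan decomposition $S+E$, use $S+E-tE'$. ∎

## III. Discrete-Time Case

Throughout this section $M$ is compact. We first state the main result for system (1), and then the two criteria for unrestricted perturbations. The latter use a robust form of almost global stability.

**Definition III.1 (Drain).** A periodic orbit of an orientation-preserving $C^1$ diffeomorphism $G$ is a *drain* if it is a hyperbolic sink whose basin contains $\{x:\operatorname{Jac}G(x)\le1\}$.

Lemma III.6 shows that a drain is almost globally stable and persists under $C^1$-small perturbations.

**Theorem III.2 (Small feedback in discrete time).** Assume (D) and the rank condition, and let $A$ be formally stable. For large $\lambda$, the smooth feedback (8) has the following properties.

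1. It vanishes to infinite order on $A$, and $\|u_\lambda\|_{C^j}=O(\lambda^{-1+\eta})$ for all $j$ and all $\eta>0$.
2. The closed loop $G(x)=F(x,u_\lambda(x))$ is a diffeomorphism with a strict Lyapunov density for $A$. In particular, $A$ is almost globally stable.
3. For each neighbourhood of $A$, the time spent outside it has mean $O(\lambda)$ with respect to $m$.

**Theorem III.3 (Which periodic orbits can be selected).** Let $A$ be a periodic orbit of a smooth diffeomorphism $f$ preserving $m$. Put $r=\infty$ if $f$ is symplectic and $m$ is the normalized Liouville form, and $r=1$ otherwise. The following are equivalent.

- (i) All multipliers of $A$ have modulus one.
- (ii) Every $C^r$ neighbourhood of $f$ contains a smooth diffeomorphism, equal to $f$ on $A$, for which $A$ is almost globally stable.
- (iii) Every $C^r$ neighbourhood of $f$ contains a smooth diffeomorphism, equal to $f$ on $A$, for which $A$ is a drain.

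A nontrivial continuous $Df$-invariant splitting $TM=E_1\oplus E_2$ is *$l$-dominated* if $|Df^le_1|\le\frac12|Df^le_2|$ for all unit vectors $e_i\in E_i$ at a common point. It is *dominated* if this holds for some $l\ge1$.

**Theorem III.4 (Which systems can be drained).** Let $f$ be a $C^1$ diffeomorphism preserving $m$. If $f$ has no dominated splitting, it is a $C^1$ limit of smooth diffeomorphisms with a drain. If $f$ has a dominated splitting, then no periodic orbit of a diffeomorphism sufficiently $C^1$-close to $f$ attracts a set of positive measure.

**Remark 1.** The relation between size and time in Theorem III.2 is optimal up to $\eta$. Any $C^1$-small feedback $u$ gives $\operatorname{Jac}G\le1+C\|u\|_{C^1}$. Hence $m(G^{-t}W)\ge(1+C\|u\|_{C^1})^{-t}m(W)$, and the mean time spent in $W$ is at least $m(W)/(C\|u\|_{C^1})$.

**Remark 2.** Condition (i) allows resonances and Jordan blocks, so $A$ may be Lyapunov unstable for $f$. The creation of sinks in the absence of domination is known from [15]. What is new in Theorems III.3 and III.4 is that one sink takes almost every solution.

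**Remark 3.** Every symplectic diffeomorphism with an orbit satisfying (i) thus lies in the $C^\infty$ closure of an open set of diffeomorphisms with one attractor whose basin has full measure. This is the approximation predicted by Palis [16], at these maps. It does not give density in an open set of diffeomorphisms. In the $C^1$ topology, approximation by ergodic conservative maps has been announced in [27]. KAM theory excludes that route in the $C^\infty$ topology.

On a surface, an area-preserving $f$ is a $C^\infty$ limit of maps with a drain unless all periodic orbits of all $C^\infty$-nearby area-preserving maps are hyperbolic. The same exceptional class occurs in the positive entropy theorem of Berger and Turaev [28].

The first lemma shows that the nonlinear dependence on the input does not disturb the flux, even close to $A$.

**Lemma III.5.** Under the assumptions of Theorem III.2, put $h_t(x)=h(x,tu_\lambda(x))$ for $t\in[0,1]$. For large $\lambda$, these maps are diffeomorphisms fixing $A$ pointwise, and uniformly on $A^c$,
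$$(R_\lambda\circ h_1)\operatorname{Jac}h_1=R_\lambda+\operatorname{div}\sum_iv_ig_i+O(\lambda^{-1/2}). \tag{10}$$

*Proof.* Write $R=R_\lambda$ and $u=u_\lambda$. By (9), $h_t$ fixes $A$ and is $C^1$-close to the identity, so it is a diffeomorphism. Also $\operatorname{dist}(h_t(x),x)\le C\lambda^{-1/2}V(x)$, and hence $V\circ h_t\ge V/2$ for large $\lambda$.

Call a function or field *negligible* if it and its first derivatives are $O(\lambda^{-1/2}V^N)$ for every $N$, uniformly in $t$. Define
$$\mu_t=\frac{R\circ h_t}{R}\operatorname{Jac}h_t,\qquad g_{i,t}(x)=Dh_t(x)^{-1}\,\partial_{u_i}h(x,tu(x)).$$
Both $\operatorname{Jac}h_t-1$ and $g_{i,t}-g_i$ are smooth functions of $(x,tu,t\nabla u)$ that vanish when the last two arguments do. By (9), they are negligible. Next,
$$\log\frac{R(h_t(x))}{R(x)}=\sum_iu_i(x)\int_0^t(d\log R)_{h_s(x)}\big(\partial_{u_i}h(x,su(x))\big)\,ds .$$
By Lemma II.7 and $V\circ h_s\ge V/2$, the integrands and their first derivatives are $O(V^{-P})$ for some $P$, uniformly in $\lambda$. So this logarithm is negligible, and therefore $\mu_t-1$ is negligible.

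Put $Z_t=(Dh_t)^{-1}\partial_th_t=\sum_iu_ig_{i,t}$. The time derivative of the form $h_t^*(Rm)=R\mu_tm$ is its Lie derivative along $Z_t$. Since $Ru_i=v_i$, we get
$$\partial_t(R\mu_t)=\operatorname{div}\sum_iv_i\,\mu_t\,g_{i,t}=\operatorname{div}\sum_iv_ig_i+O(\lambda^{-1/2}).$$
The last step holds because $v_i$ is moderate and $\mu_tg_{i,t}-g_i$ is negligible. Integration over $[0,1]$ gives (10). ∎

**Lemma III.6.** A drain $A$ of $G$ is almost globally stable. Its continuation is a drain for every diffeomorphism sufficiently $C^1$-close to $G$. If $G$ is smooth, then $A$ has a strict Lyapunov density.

*Proof.* The set $K=\{\operatorname{Jac}G\le1\}$ is compact and lies in the basin. Taking a preimage of a small trapping neighbourhood under a high iterate, we find an open $U\supset K\cup A$ with $G(\overline U)\subset U$ and with $\overline U$ in the basin. Outside $U$ we have $\operatorname{Jac}G\ge e^c$ for some $c>0$.

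If $G^t(x)\notin U$, then none of $x,\dots,G^t(x)$ lies in $U$. Hence
$$m\big(G^{-t}(M\setminus U)\big)\le e^{-ct},$$
which proves almost global stability. Under a $C^1$-small perturbation, the sink persists, its basin still contains $\overline U$, and the Jacobian still exceeds one outside $U$.

For smooth $G$, choose a smooth $\phi\ge0$ with compact support in the basin and with $\phi>\mathbb P1$ on $G(K)$. The series $\rho=1+\sum_{t\ge0}\mathbb P^t\phi$ has only finitely many nonzero terms outside each neighbourhood of $A$. It satisfies $\rho-\mathbb P\rho=1-\mathbb P1+\phi>0$. ∎

**Lemma III.7.** Let $A$ be a periodic orbit of a $C^1$ diffeomorphism $f$ preserving $m$, and let $\ell\ge1$ be an integer. Suppose that a smooth function $V$, defined near $A$, has a nondegenerate minimum with value zero at each point of $A$, and that
$$V\circ f-V=o\big(\operatorname{dist}(\cdot,A)^{\ell+1}\big). \tag{11}$$
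Then there are smooth fields $X$, vanishing on $A$ and with arbitrarily small $C^\ell$ norm, such that $A$ is a drain of $G=f\circ\exp X$. Here $\exp X$ is the time-one map of $X$.

*Proof.* Take $Y$ from Lemma II.5 with $S=A$ and $\phi=1$. Local formulas below refer to the standard charts at all points of $A$.

Fix a smooth $\chi:[0,\infty)\to(0,\infty)$ that is constant near $0$ and equals $s^{-n}$ for $s\ge1$. For small $\delta>0$, modify $Y$ on $\{|x|\le\delta\}$ to
$$Y_\delta=\Big(\frac1n-\gamma\,\delta^{-n}\chi(|x|/\delta)\Big)x .$$
The same formula then holds on a fixed neighbourhood of $A$. The field $Y_\delta$ is smooth on $M$ and has divergence one outside $\{|x|\le\delta\}$. The map $y\mapsto\chi(|y|)y$ is bounded together with all its derivatives, so $\|Y_\delta\|_{C^j}\le C_j\delta^{1-n-j}$.

For a small fixed $\eta>0$, put
$$X=\eta\,\delta^{n+\ell-1}Y_\delta,\qquad \kappa=\eta\,\delta^{\ell-1}.$$
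Then $\|X\|_{C^\ell}\le C\eta$ and $\|X\|_{C^0}\le C\eta\delta$, with $C$ independent of $\eta$ and $\delta$.

Near $A$ we have $c|x|^2\le V\le C|x|^2$ and $dV(x)\,x\ge V(x)$. Choose $\Lambda,\Lambda'$, independent of $\delta$, such that $U=\{V<\Lambda\delta^2\}$ satisfies
$$\{|x|\le2\delta\}\subset U\subset\{|x|\le\Lambda'\delta\}.$$
On the last set, $X=-\kappa\,w(x)\,x$, where $w=\gamma\chi(|x|/\delta)-\delta^n/n\ge c_0>0$ for small $\delta$. Hence $V\circ\exp X\le e^{-c_0\kappa}V$ on $U$. By (11), $V\circ f\le(1+o(\delta^{\ell-1}))V$ on $U$. For fixed $\eta$ and sufficiently small $\delta$, it follows that
$$V\circ G\le e^{-c_0\kappa/2}\,V\quad\text{on }U.$$
Thus $A$ is a hyperbolic sink whose basin contains $U$.

For small $\eta$, the bound on $\|X\|_{C^0}$ prevents a solution of $X$ that starts outside $U$ from reaching $\{|x|\le\delta\}$ within time one. Along such a solution $\operatorname{div}X>0$. Therefore $\operatorname{Jac}G=\operatorname{Jac}\exp X>1$ outside $U$. ∎

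We also need the following consequence of [15] and [29].

**Lemma III.8.** A $C^1$ diffeomorphism $f$ that preserves $m$ and has no dominated splitting is a $C^1$ limit of diffeomorphisms that preserve $m$ and have a periodic point where the return map has derivative $\pm I$.

*Proof.* We work among diffeomorphisms preserving $m$. Bonatti, Díaz and Pujals [15, Section 7] prove the following alternative for each $C^1$ neighbourhood of $f$. Either it contains a map with such a periodic point, or there is $l$ such that the nontrivial homoclinic classes of all maps sufficiently close to $f$ carry $l$-dominated splittings.

Bonatti and Crovisier [29, Théorème 1.3] prove that $M$ is a single homoclinic class for a $C^1$-generic map. In the second alternative, $f$ is therefore a limit of maps with $l$-dominated splittings on $M$. For fixed $l$ this property passes to limits, contrary to the hypothesis. ∎

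We can now prove the three theorems.

*Proof of Theorem III.2.* Assertion 1 follows from (9). The closed loop is the diffeomorphism $G=f\circ h_1$. Put $\rho=R_\lambda\circ f^{-1}$. Since $\operatorname{Jac}f=1$, equations (10), (7) and (5) give
$$\begin{aligned}
s_\rho&=(R_\lambda\circ h_1)\operatorname{Jac}h_1-R_\lambda\circ f^{-1}\\
&=-\mathbb L_fR_\lambda+\operatorname{div}\sum_iv_ig_i+O(\lambda^{-1/2})\\
&=1-\mathbb L_f\Psi+O(\lambda^{-1/2})\ \ge\ \tfrac12
\end{aligned}$$
on $A^c$, for large $\lambda$. By Lemma II.7, $\rho$ is positive and is $O(\lambda)$ outside each neighbourhood of $A$. Assertions 2 and 3 follow from Lemma II.1. ∎

*Proof of Theorem III.3.* Lemma III.6 gives (iii)⇒(ii).

Suppose that (i) fails. The product of the multipliers is one, so some multiplier lies outside the unit circle. This remains true for nearby maps. By the centre-stable manifold theorem [30], the points converging to $A$ then lie in countably many preimages of a $C^1$ submanifold of positive codimension. They form a null set, so (ii) fails.

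Suppose that (i) holds. Let $p\in A$ have period $\nu$, and put $L=Df^\nu(p)$. By Lemma II.8, there are arbitrarily small trace-free matrices $B$ such that $Le^B$ preserves a positive definite quadratic form $Q$. In the symplectic case, we can take $B$ Hamiltonian and $Le^B$ nonresonant elliptic.

Use a standard chart at $p$, or a Darboux chart in the symplectic case, that contains no other point of $A$. Multiply a potential of the linear field $Bx$ (its Hamiltonian, in the symplectic case) by a fixed cutoff. This gives a divergence-free, respectively Hamiltonian, field $Z_B$ that equals $Bx$ near $p$ and tends to zero in $C^\infty$ as $B\to0$. Replacing $f$ by $f\circ\exp Z_B$, we may assume that $L$ itself has the stated properties.

If $r=1$, define $V=Q\circ(Df^j(p))^{-1}$ in a chart at $f^j(p)$, for $0\le j<\nu$. Then (11) holds with $\ell=1$. If $r=\infty$, the function $V$ from case 2 of Section II-B satisfies (11) for every $\ell$. In both cases Lemma III.7 gives (iii). ∎

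*Proof of Theorem III.4.* Suppose that $f$ has no dominated splitting, and take a nearby map from Lemma III.8. At its distinguished periodic point, the derivative of the return map preserves every quadratic form. As in the preceding proof, (11) holds with $\ell=1$, and Lemma III.7 gives a nearby $C^1$ map with a drain. By Lemma III.6, all sufficiently close smooth approximations of this map have a drain.

Suppose now that $f$ has an $l$-dominated splitting. It persists for nearby $G$, with $2/3$ in place of $1/2$. The largest and smallest Lyapunov exponents of each periodic orbit of $G$ then differ by at least $c=l^{-1}\log(3/2)$. The sum of all the exponents is an average of $\log\operatorname{Jac}G$, so it exceeds $-c$ when $G$ is close to $f$. Hence the largest exponent is positive. As above, the orbit attracts only a null set. ∎

## IV. Continuous-Time Case

We now assume (C), so $M$ need not be compact. Finiteness of the volume is no restriction here. Any invariant volume form can be multiplied by $\psi(H)$, with $\psi>0$ decreasing sufficiently fast, and then normalized.

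**Theorem IV.1 (Small feedback in continuous time).** Assume (C) and the rank condition, and let $A$ be formally stable. For large $\lambda$, the smooth feedback (8) has the following properties.

1. It vanishes to infinite order on $A$, and $\|u_\lambda\|_{C^j}=O(\lambda^{-1+\eta})$ for all $j$ and all $\eta>0$.
2. The closed loop $G=f+\sum_iu_{\lambda,i}\,g_i$ is complete and has a strict Lyapunov density for $A$. In particular, $A$ is almost globally stable.
3. For each neighbourhood of $A$, the time spent outside it has mean $O(\lambda)$ with respect to $\sigma m$, where $\sigma$ is the density of Lemma II.6.

**Corollary IV.2.** Let $f$ be the Hamiltonian field of a smooth proper function $H\ge0$ on a connected symplectic manifold, and let $f(p)=0$. Then $p$ can be made an almost globally stable equilibrium by arbitrarily $C^\infty$-small perturbations of $f$ if and only if the spectrum of $Df(p)$ lies in $i\mathbb R$.

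**Remark 4.** Unlike in energy-based control [8], [9], the function $H$ need not be related to the target. In the proof of Theorem IV.1 it only prevents escape in finite time.

*Proof of Theorem IV.1.* Assertion 1 follows from (9). By Lemmas II.6 and II.7, the function $dH(G)=\sum_iu_{\lambda,i}\,dH(g_i)$ is bounded. Since $H$ is proper, $G$ is complete. It agrees with $f$ on $A$, so $A$ remains invariant.

By (7) and (5), on $A^c$ we have
$$\operatorname{div}(R_\lambda G)=-\mathbb L_fR_\lambda+\operatorname{div}\sum_iv_ig_i=\sigma-\mathbb L_f\Psi\ge\tfrac34\,\sigma .$$
The function $R_\lambda$ is positive and is $O(\lambda)$ outside each neighbourhood of $A$, and $m$ is finite. Hence $R_\lambda$ is a strict Lyapunov density. Lemma II.1 gives the remaining assertions. ∎

*Proof of Corollary IV.2.* The matrix $Df(p)$ has zero trace. If its spectrum is not in $i\mathbb R$, it has an eigenvalue with positive real part. Necessity then follows from the centre-stable manifold theorem, as before.

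Conversely, Lemma II.8 lets us make $p$ nonresonant elliptic by adding to $H$ a small quadratic form times a fixed cutoff, in a Darboux chart. Then $\{p\}$ is formally stable. Choose finitely many smooth fields $g_i$ that span every tangent space. After multiplication by a suitable positive function, all their derivatives are bounded. Theorem IV.1 now gives the required perturbation $\sum_iu_{\lambda,i}\,g_i$. ∎

## V. Examples

Examples V.1 and V.2 apply the results with a single input, in discrete and continuous time. Example V.3 shows that the distinction between $r=1$ and $r=\infty$ in Theorem III.3 is needed.

**Example V.1 (The standard map).** On $(\mathbb R/2\pi\mathbb Z)^2$, consider
$$p^+=p-K\sin\theta+u,\qquad \theta^+=\theta+p^+ .$$
Here $g=\partial_p$ and $f_*g=\partial_\theta+\partial_p$, so the rank condition holds. The derivative at the origin has trace $2-K$.

If $K=2-2\cos2\pi\alpha$ with $\alpha$ irrational, the origin is formally stable. By Theorem III.2, an arbitrarily $C^\infty$-small kick $u(\theta,p)$ makes it attract almost every point of the torus. This includes almost every point in the other islands and beyond the KAM circles of the free map. Any KAM circle can be selected instead.

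With unrestricted $C^\infty$-small perturbations, Theorem III.3 shows that the origin can be made a drain exactly when $0\le K\le4$. Duarte [31] proved that there is $K_0$ such that elliptic periodic orbits exist for a dense set of parameters $K\ge K_0$. Hence the standard map is a $C^\infty$ limit of maps with a drain for every $K\ge K_0$ as well.

**Example V.2 (A chain forced at one end).** Consider the Fermi–Pasta–Ulam–Tsingou chain on $\mathbb R^{2d}$, with
$$H=\sum_{j=1}^d\frac{p_j^2}{2}+\sum_{j=0}^{d}W(q_{j+1}-q_j),\qquad W(s)=\frac{s^2}{2}+\frac{s^4}{4},$$
where $q_0=q_{d+1}=0$. A force acts on the first particle only, so $g=\partial_{p_1}$. The function $H$ is proper.

We have $[\partial_{p_j},f]=\partial_{q_j}$. For $j<d$, the bracket $[\partial_{q_j},f]$ equals $W''(q_{j+1}-q_j)\,\partial_{p_{j+1}}$ plus a combination of $\partial_{p_1},\dots,\partial_{p_j}$. Since $W''>0$, the rank condition follows by induction.

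The chain has KAM tori at low energy [32]. By Theorem IV.1, any one of them can be made to attract almost every solution in $\mathbb R^{2d}$ by an arbitrarily $C^\infty$-small force on the first particle. The quasiperiodic motion on that torus is unchanged.

**Example V.3 (A volume-preserving obstruction).** Near the origin of $\mathbb C\times\mathbb R$, let
$$f(z,w)=\Big(e^{i\alpha}(1-w)z,\ \frac{w}{1-w}\Big),\qquad e^{i\alpha}\ne\pm1 .$$
This is the time-one map of the divergence-free field $\dot z=(i\alpha-w)z$, $\dot w=w^2$. Cutting off a vector potential extends the germ to a volume-preserving diffeomorphism of any closed oriented three-manifold. All multipliers of the origin have modulus one.

Let $G$ be $C^2$-close to $f$, with a hyperbolic sink at the origin. Below, $o(\cdot)$ refers to the limit $G\to f$. The real multiplier is $1-s$ with $s>0$ small, and $\operatorname{Jac}G(0)\le1-s$.

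Solve the $z$-component of the fixed point equation for $z=\zeta(w)$. The remaining equation is $\varphi(w)=0$, where $\varphi$ is $C^2$-close to $w^2/(1-w)$ and $\varphi(0)=0$. The Schur complement formula for $\det(DG(0)-I)$ gives $\varphi'(0)=-s(1+o(1))$. Hence $G$ has a second fixed point $y$ with $|y|=O(s)$. Since $\operatorname{Jac}G$ is $C^1$-close to $1$,
$$\operatorname{Jac}G(y)\le1-s+o(s)<1 .$$
So the origin is not a drain. It has no strict Lyapunov density either, because $s_\rho(y)<0$ for every positive $\rho$. This is the discrete-time form of an obstruction noted by Angeli [33]. Thus the implication (i)⇒(iii) of Theorem III.3 fails for $r=2$ without the symplectic hypothesis.

## VI. Conclusion

Under (D) or (C) and the rank condition, every formally stable set of a conservative system can be made almost globally stable by an arbitrarily $C^\infty$-small feedback. For unrestricted perturbations on closed manifolds, the multipliers decide which periodic orbits can be selected, in the $C^\infty$ topology for symplectic maps and in the $C^1$ topology for volume-preserving maps. Domination decides which volume-preserving maps are $C^1$ limits of maps with such an orbit.

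Two questions remain open. We do not know when the feedback in the main result can also give Lyapunov stability of the target. Nor do we know whether (i) implies (ii) in Theorem III.3 for all volume-preserving maps when $r\ge2$.

## References

[1] J. Milnor, "On the concept of attractor," *Comm. Math. Phys.*, vol. 99, 1985.

[2] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, vol. 42, 2001.

[3] S. Prajna, P. A. Parrilo, and A. Rantzer, "Nonlinear control synthesis by convex optimization," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] U. Vaidya and P. G. Mehta, "Lyapunov measure for almost everywhere stability," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[5] Ö. Karabacak, R. Wisniewski, and J. Leth, "On the almost global stability of invariant sets," arXiv:1609.07539.

[6] P. Lorenzetti and G. Weiss, "The strong stability of the Perron–Frobenius semigroup and almost global attractivity," *Systems Control Lett.*, vol. 197, 106029, 2025.

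[7] S. Tripathi and Ö. Karabacak, "Construction of Lyapunov density for nonautonomous dynamical systems on hypertorus," arXiv:2606.26846.

[8] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.

[9] K. J. Åström and K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, vol. 36, 2000.

[10] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, 1974.

[11] U. Vaidya and I. Mezić, "Controllability for a class of area-preserving twist maps," *Physica D*, vol. 189, 2004.

[12] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[13] U. Feudel, C. Grebogi, B. R. Hunt, and J. A. Yorke, "Map with more than 100 coexisting low-period periodic attractors," *Phys. Rev. E*, vol. 54, 1996.

[14] S. Newhouse, "Diffeomorphisms with infinitely many sinks," *Topology*, vol. 13, 1974.

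[15] C. Bonatti, L. J. Díaz, and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources," *Ann. of Math.*, vol. 158, 2003.

[16] J. Palis, "A global view of dynamics and a conjecture on the denseness of finitude of attractors," *Astérisque*, vol. 261, 2000.

[17] J. Moser, "New aspects in the theory of stability of Hamiltonian systems," *Comm. Pure Appl. Math.*, vol. 11, 1958.

[18] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[19] R. Douady, "Stabilité ou instabilité des points fixes elliptiques," *Ann. Sci. École Norm. Sup.*, vol. 21, 1988.

[20] L. H. Eliasson, B. Fayad, and R. Krikorian, "Around the stability of KAM tori," *Duke Math. J.*, vol. 164, 2015.

[21] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

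[22] F. Nazarov, M. Sodin, and A. Volberg, "Transportation to random zeroes by the gradient flow," *Geom. Funct. Anal.*, vol. 17, 2007.

[23] B. Khesin and P. Lee, "A nonholonomic Moser theorem and optimal transport," *J. Symplectic Geom.*, vol. 7, 2009.

[24] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[25] A. Rantzer and F. Ceragioli, "Smooth blending of nonlinear controllers using density functions," in *Proc. European Control Conf.*, 2001.

[26] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 7–9*. Springer, 2005.

[27] "Generic ergodicity of volume-preserving $C^1$ diffeomorphisms," preprint, arXiv:2612.44215.

[28] P. Berger and D. Turaev, "On Herman's positive entropy conjecture," *Adv. Math.*, vol. 349, 2019.

[29] C. Bonatti and S. Crovisier, "Récurrence et généricité," *Invent. Math.*, vol. 158, 2004.

[30] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

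[31] P. Duarte, "Plenty of elliptic islands for the standard family of area preserving maps," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 11, 1994.

[32] B. Rink, "Proof of Nishida's conjecture on anharmonic lattices," *Comm. Math. Phys.*, vol. 261, 2006.

[33] D. Angeli, "Some remarks on density functions for dual Lyapunov methods," in *Proc. IEEE Conf. Decision and Control*, 2003.
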